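\documentclass{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Cov}{\operatorname{\mathsf{Cov}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathsf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{frontmatter}
\title{An exact lower bound on the probability that a monotone submodular function exceeds its mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a nonconstant random variable $X$ be a nondecreasing submodular function of $n$ independent, finitely supported random variables, each of which takes its largest value with probability at least $p\in(0,1)$. Then $\P(X>\E X)\ge\max_{k\ge1}k(1-p)p^k$, and this bound is attained for every $p$. In particular, the bound $1/4$, known for the binomial distribution, holds for all such $X$ if $p\ge1/2$. The same argument extends Feige's inequality, with the optimal constant $1/e$, from sums to nondecreasing supermodular functions that are $1$-Lipschitz in each argument.
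\end{abstract}
\end{frontmatter}

\section{Summary and discussion}

Throughout, $Y_1,\dots,Y_n$ are independent random variables (r.v.'s) with finite supports $S_1,\dots,S_n\subset\R$, and
\[
X=f(Y_1,\dots,Y_n),
\]
where $f\colon S_1\times\dots\times S_n\to\R$ is nondecreasing and \emph{submodular}. The latter means that the gain in $f$ from raising one argument is a nonincreasing function of the other arguments.

\begin{theorem}\label{th:main}
Suppose that $X$ is not constant and that, for some $p\in(0,1)$,
\begin{equation}\label{eq:p}
\P(Y_i=\max S_i)\ge p\quad\text{for all }i.
\end{equation}
Then
\begin{equation}\label{eq:main}
\P(X>\E X)\ge\beta(p):=\max_{k=1,2,\dots}k(1-p)p^k.
\end{equation}
For each $p$, equality is attained by a sum of independent Bernoulli r.v.'s.

In particular, if the $Y_i$ are Bernoulli r.v.'s with success probabilities at least $1/2$, then
\begin{equation}\label{eq:quarter}
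\P(X>\E X)\ge1/4.
\end{equation}
Here equality holds if and only if $X=u+w(Y_i+Y_j)$ for some real $u$, some $w>0$, and some $i\ne j$ with $\E Y_i=\E Y_j=1/2$.
\end{theorem}

The maximum in \eqref{eq:main} occurs at $k=\lfloor1/(1-p)\rfloor$. So, $\beta(p)=p(1-p)$ for $p\le1/2$, and $\beta$ increases from $1/4$ to $1/e$ on $[1/2,1)$.

The bound \eqref{eq:main} is the case $t=\E X$ of the first of the following two inequalities. Let $\E_i$ denote the expectation over $Y_i$, with the other r.v.'s held fixed.

\begin{theorem}\label{th:t}
Take any real $t$ with $\P(X>t)>0$, and let
\[
R:=\E(X\mid X>t)-t,\qquad G:=\E(X\mid X>t)-\E X.
\]
If \eqref{eq:p} holds for some $p\in(0,1)$, then
\begin{equation}\label{eq:k}
\P(X>t)\ge p^k\big(1+k(1-p)-G/R\big)\quad\text{for }k=0,1,\dots.
\end{equation}
If, instead of \eqref{eq:p}, for some $\delta>0$ one has
\begin{equation}\label{eq:delta}
X-\E_iX\le\delta\quad\text{for all }i,
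\end{equation}
then
\begin{equation}\label{eq:log}
G\ge(R-\delta)\ln\frac1{\P(X>t)}.
\end{equation}
\end{theorem}

A function $g$ is called supermodular if $-g$ is submodular.

\begin{corollary}\label{cor}
Condition \eqref{eq:delta} implies $\P(X>\E X-\delta)\ge1/e$. Moreover, let $Z_1,\dots,Z_n$ be any independent nonnegative r.v.'s with means at most $1$, and let $g\colon[0,\infty)^n\to\R$ be nondecreasing, supermodular, and $1$-Lipschitz in each argument. Then
\begin{equation}\label{eq:feige}
\P\big(g(Z_1,\dots,Z_n)<\E g(Z_1,\dots,Z_n)+1\big)\ge1/e.
\end{equation}
\end{corollary}

These results are proved in Section~\ref{proofs} by a short induction. The only outside tool is the Harris inequality \cite{harris,epw}: two nondecreasing functions of the same independent real-valued r.v.'s have a nonnegative covariance.

For binomial $X$ with parameters $n$ and $p$, Pinelis \cite{pinelis} proved \eqref{eq:quarter} under the condition
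\begin{equation}\label{eq:c}
c/n\le p<1,\qquad c:=\ln(4/3),
\end{equation}
with equality only for two fair coins. Earlier versions are due to Greenberg and Mohri \cite{gm} and Doerr \cite{doerr}, and an extension to integer-valued laws with increasing failure rate is in \cite{akkp}. The question behind the present note is whether the bound $1/4$, and the special role of two fair coins, depend on the successes being \emph{added}. By Theorem~\ref{th:main}, for $p\ge1/2$ they do not: diminishing returns are enough.

The closest earlier results all concern sums.
\begin{enumerate}
\item[(i)] Wen and Lv \cite[Theorem~1.4]{wenlv} proved that $\P(X>\E X)\ge p(1-p)$ for every nonzero linear combination $X$ of iid Bernoulli($p$) r.v.'s. This follows from Theorem~\ref{th:main} with $f$ the sum, since each summand is at its maximum with probability at least $\min(p,1-p)$.
\item[(ii)] When $g$ is the sum, \eqref{eq:feige} is the inequality conjectured by Feige \cite{feige} and proved in 2026; see \cite{fu,ms}. The constant $1/e$ is already optimal in that case.
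\item[(iii)] For combinations with positive weights and $p\le1/3$, Liu \cite{liu} proved that $\P(X\ge\E X)\ge p$. For the binomial with $p\le1/2$, the bound $\min(p,1/4)$ is due to Rigollet and Tong \cite{rt}.
\end{enumerate}
The bounds in (iii) do not extend to submodular functions. Indeed, take iid Bernoulli($p$) r.v.'s, let $j$ be the least integer with $(1-p)^j<p$, and let $X=Y_1+\max(Y_2,\dots,Y_{j+1})$. Then $1<\E X<2$, and
\[
\P(X\ge\E X)=p\big(1-(1-p)^j\big)\le p(1-p)+p^3<p.
\]

The method also has its origin in the work on sums. Ling's proof of Samuels' conjecture \cite{ling} removes the summands one at a time, in an order chosen so that the mean excess $R$ does not decrease; related ``cap moves'' are used by Han and Nie \cite{hannie}. See the accounts in \cite[Section~2.4]{wenlv} and \cite[Lemma~2.3]{liu}; the latter lemma implies \eqref{eq:k} for positively weighted sums of iid Bernoulli r.v.'s. There a removable summand is found by expanding the conditional variance of the sum, which requires additivity. Alternative (B) of Lemma~\ref{lem} below adapts the removal step. The new point is alternative (A): if that step is unavailable for a given variable, then the desired inequality survives averaging over that variable. Thus no order has to be chosen.

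Here are three nonlinear examples.

\emph{Polynomials and subgraph counts.} Let $Z$ be a nonconstant r.v.\ given by a polynomial with nonnegative coefficients in independent Bernoulli r.v.'s $\xi_i$ with $\E\xi_i\le r$, where $0<r<1$. Taking $Y_i=1-\xi_i$ and $X=-Z$ gives
\[
\P(Z<\E Z)\ge\beta(1-r).
\]
This bound is at least $1/4$ for $r\le1/2$, and it tends to $1/e$ as $r\to0$, whatever the degree. It applies to the number of copies of any graph in the random graph $G(N,r)$, unless that number is constant. For comparison, hypercontractivity gives the bound $e^{-2d}/4$ for general polynomials of degree $d$ in fair bits \cite[Theorem~9.24]{odonnell}.

\emph{Matroids.} Keep each element of a matroid independently with probability at least $1/2$. The rank of the resulting set, unless constant, satisfies \eqref{eq:quarter}.

\emph{Spanning trees.} Give the edges of a connected graph independent nonnegative lengths $Z_i$ with means at most $1$. The length of a minimum spanning tree is $\int_0^\infty\big(\kappa(\{i\colon Z_i\le s\})-1\big)\,ds$, where $\kappa$, the number of components, is a supermodular function of the edge set. So, this length satisfies \eqref{eq:feige}.

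Finally, the case $X=Y_1$ shows that \eqref{eq:c} alone gives no constant lower bound for general $f$. It does give one when the trials play symmetric roles.

\begin{proposition}\label{prop}
Let the $Y_i$ be iid Bernoulli$(p)$, with $p$ as in \eqref{eq:c}. Suppose that $f$ is nonconstant and invariant under a transitive group of permutations of its arguments. Then $\P(X>\E X)\ge1/200$. If also $np<1$ or $p\ge1/2$, then $\P(X>\E X)\ge1/4$.
\end{proposition}

The proof, by a different method, is in the appendix. The constant $1/200$ is not claimed to be optimal. Whether it can be replaced by $1/4$ is left open.

\section{Proofs}\label{proofs}

Let $q:=1-p$. Fix $t$, and write
\[
\zeta:=\P(X>t),\qquad C:=\E(X-t)_+,\qquad\eta:=\E X-t.
\]
If $\zeta>0$, then $R=C/\zeta>0$ and $G=R-\eta\ge0$. When $X$ carries an index or a prime, so do these five quantities.

Suppose that $Y_1$ is not constant. Let $a:=\min S_1$ and $\theta:=\P(Y_1=a)$. Three modifications of $X$ will be used:
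\begin{itemize}
\item $X_0$, obtained by replacing $Y_1$ with the constant $a$;
\item $X_1$, obtained by conditioning $Y_1$ on the event $Y_1>a$;
\item $X'$, obtained by replacing $Y_1$ with $\max(Y_1,z)$, for some $z\in S_1\setminus\{a\}$.
\end{itemize}
The law of $X$ is the mixture of the laws of $X_0$ and $X_1$ with weights $\theta$ and $1-\theta$.

Each modification reduces $\sum_i|S_i|$ and preserves condition \eqref{eq:p}. Each also preserves \eqref{eq:delta}. For $i\ne1$, this is because \eqref{eq:delta} is a pointwise condition on $S_1\times\dots\times S_n$ that involves only the law of $Y_i$. For $i=1$, it is because the new $Y_1$ is either constant or stochastically larger than the old one, with support contained in $S_1$.

\begin{lemma}\label{lem}
If $\zeta>0$ and $Y_1$ is not constant, then at least one of the following holds.
\begin{enumerate}
\item[\rm(A)] $0<\zeta_0<\zeta_1$ and $R_0>R>R_1$.
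\item[\rm(B)] For some $z\in S_1\setminus\{a\}$, with $b:=\zeta/\zeta'$,
\[
R'\ge R,\qquad\P(Y_1=\max S_1)\le b\le1,\qquad(1-b)R\le G-G'\le\eta'-\eta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in S_1$, let $X^y:=f(y,Y_2,\dots,Y_n)$ and $h(y):=C^y-R\zeta^y$. Then $\E h(Y_1)=0$. Also, $\zeta^y$, $C^y$ and $\eta^y$ are nondecreasing in $y$.

Suppose that $h(a)>0$. Then $C_0>0$, so that $\zeta_1\ge\zeta_0>0$ and $R_0>R$. Since
\begin{equation}\label{eq:mix}
\theta\zeta_0(R_0-R)+(1-\theta)\zeta_1(R_1-R)=0,
\end{equation}
we get $R_1<R$. Hence $\zeta_0=C_0/R_0<C_1/R_1=\zeta_1$, and (A) holds.

Suppose now that $h(a)\le0$. Since $\E h(Y_1)=0$, there is a least $z\in S_1\setminus\{a\}$ with $h(z)\ge0$. Then $h(y)\le0\le h(z)$ for all $y<z$. So,
\[
C'-R\zeta'=\E h(\max(Y_1,z))\ge\E h(Y_1)=0,
\]
that is, $R'\ge R$. The bounds on $b$ follow from $\zeta\le\zeta'\le\zeta^{\max S_1}$ and $\zeta\ge\P(Y_1=\max S_1)\,\zeta^{\max S_1}$.

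For $y<z$ we have
\[
(X^z-t)_+-(X^y-t)_+\le(X^z-X^y)\,\1(X^z>t).
\]
As functions of $Y_2,\dots,Y_n$, the first factor on the right is nonincreasing, by submodularity, and the second is nondecreasing. By the Harris inequality,
\[
C^z-C^y\le(\eta^z-\eta^y)\zeta^z\le(\eta^z-\eta^y)\zeta'.
\]
Multiply by $\P(Y_1=y)$ and sum over $y<z$, to get $C'-C\le(\eta'-\eta)\zeta'$. Equivalently, $R'-bR\le\eta'-\eta$. Together with $R'\ge R$ and the identity $G-G'=(\eta'-\eta)-(R'-R)$, this gives both bounds on $G-G'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:t}]
Use induction on $\sum_i|S_i|$. If all the $Y_i$ are constant, then $\zeta=1$ and $G=0$. In this case \eqref{eq:log} is trivial, and \eqref{eq:k} holds because $p^k(1+kq)\le(1-q^2)^k\le1$. Otherwise, relabel so that $Y_1$ is not constant, and apply Lemma~\ref{lem}.

\emph{Inequality \eqref{eq:k}.} After multiplication by $R$, it reads
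\begin{equation}\label{eq:lin}
C\ge p^k(\eta+kqR).
\end{equation}
This is obvious for $k=0$, so let $k\ge1$.

In case (A), $R$ is the average of $R_0$ and $R_1$ in which the larger number, $R_0$, has weight $\theta\zeta_0/\zeta<\theta$. Therefore
\[
R<\theta R_0+(1-\theta)R_1.
\]
Averaging \eqref{eq:lin} for $X_0$ and $X_1$ with weights $\theta$ and $1-\theta$ now yields \eqref{eq:lin} for $X$, with strict inequality.

In case (B), since $G'\ge0$ and $R'\ge R$,
\begin{equation}\label{eq:step}
G/R\ge G'/R'+1-b.
\end{equation}
So, it is enough to check that
\[
s\zeta'\ge p^k(s+kq-G'/R')
\]
for $s=b\in[p,1]$. Both sides are affine in $s$. At $s=1$, this is \eqref{eq:k} for $X'$. At $s=p$, it is \eqref{eq:k} for $X'$ with $k-1$ in place of $k$, because $p+kq=1+(k-1)q$. Thus \eqref{eq:k} is proved.

\emph{Inequality \eqref{eq:log}.} Since $G\ge0$, we may assume that $R>\delta$.

In case (A), write the induction hypothesis for $X_j$, $j=0,1$, as
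\[
\eta_j\le R+(R-\delta)\ln\zeta_j+(R_j-R)(1+\ln\zeta_j).
\]
Average with weights $\theta$ and $1-\theta$. By the concavity of $\ln$ and \eqref{eq:mix},
\[
\eta\le R+(R-\delta)\ln\zeta+\theta\zeta_0(R_0-R)\Big(\frac{1+\ln\zeta_0}{\zeta_0}-\frac{1+\ln\zeta_1}{\zeta_1}\Big).
\]
The last term is negative, as $(1+\ln x)/x$ increases on $(0,1]$. This gives \eqref{eq:log}.

In case (B), condition \eqref{eq:delta} yields $(1-b)R\le\eta'-\eta\le\eta^{\max S_1}-\eta\le\delta$. So, $bR\ge R-\delta$, and
\[
G-G'\ge bR\,(1/b-1)\ge(R-\delta)\ln(1/b).
\]
By induction and $R'\ge R$, we also have $G'\ge(R-\delta)\ln(1/\zeta')$. The sum of these two inequalities is \eqref{eq:log}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $t=\E X$. Then $\zeta>0$ and $G=R$, so that \eqref{eq:k} gives \eqref{eq:main}.

Next, let $k=\lfloor1/q\rfloor$, so that $p<kq\le1$. Let $X$ be the sum of $k+1$ independent Bernoulli r.v.'s, $k$ of them with parameter $p$ and one with parameter $kq$. Then $\E X=k$ and $\P(X>\E X)=kqp^k=\beta(p)$.

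It remains to find all cases of equality in \eqref{eq:quarter}. The stated $X$ clearly gives equality. Conversely, let $p=1/2$ and $\zeta=1/4$, so that \eqref{eq:k} with $k=1$ is an equality. Discard the arguments on which $f$ does not depend, and apply Lemma~\ref{lem} with any remaining $Y_i$ in the role of $Y_1$. Case (A) would make \eqref{eq:k} strict. Hence (B) holds, with $z=1$.

By \eqref{eq:step} and by \eqref{eq:k} for $X'$ with $k=1$,
\[
b\ge\frac{G'}{R'}\ge\frac32-2\zeta'=\frac32-\frac1{2b}.
\]
As $b\in[1/2,1]$, this forces $b=1$ or $b=1/2$. If $b=1$, then $G'=R'$, whence $\E X'=\E X$. This is impossible, since $f$ is nondecreasing and depends on its $i$th argument. So, $b=1/2$, which means that $\E Y_i=1/2$ and $\P(X>\E X,\,Y_i=0)=0$.

This holds for every remaining $i$. Thus $X>\E X$ only when all the remaining $Y_i$ equal $1$, and so there are exactly two of them. Now submodularity gives
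\[
\max\big(f(1,0),f(0,1)\big)\le\E X\le\tfrac12\big(f(1,0)+f(0,1)\big).
\]
It follows that $f(1,0)=f(0,1)=\frac12\big(f(0,0)+f(1,1)\big)$, which is the stated form.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $t=\E X-\delta$. Then $\zeta>0$ and $G=R-\delta$. If $G=0$, then $\zeta=1$. Otherwise, \eqref{eq:log} gives $\zeta\ge1/e$.

For \eqref{eq:feige}, let $X:=-g(Z_1,\dots,Z_n)$. For natural $j$, define $X^{(j)}$ in the same way, with $\min(j,\lfloor jZ_i\rfloor/j)$ in place of $Z_i$. The function $y\mapsto-g(-y)$ is nondecreasing and submodular. Also, $X^{(j)}$ satisfies \eqref{eq:delta} with $\delta=1$, because $g$ is nondecreasing and $1$-Lipschitz in each argument and $\E Z_i\le1$. So, \eqref{eq:log} holds for $X^{(j)}$.

Since $X^{(j)}\to X$ in $L^1$, inequality \eqref{eq:log} holds for $X$ whenever $\P(X=t)=0<\P(X>t)$. By right-continuity in $t$, it holds whenever $\P(X>t)>0$. Now the first paragraph applies to $X$.
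\end{proof}

\begin{thebibliography}{99}

\bibitem{akkp} J. Ai, V. Karagiannis, O. Ku\v{z}elka, C. Pelekis, On the probability that a discrete IFR random variable exceeds its mean, arXiv:2610.24726.

\bibitem{doerr} B. Doerr, An elementary analysis of the probability that a binomial random variable exceeds its expectation, Statist. Probab. Lett. 139 (2018) 67--74.

\bibitem{epw} J. D. Esary, F. Proschan, D. W. Walkup, Association of random variables, with applications, Ann. Math. Statist. 38 (1967) 1466--1474.

\bibitem{feige} U. Feige, On sums of independent random variables with unbounded variance and estimating the average degree in a graph, SIAM J. Comput. 35 (2006) 964--984.

\bibitem{fu} W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang, Z. Zhou, Sharp small-deviation inequalities for sums of independent nonnegative random variables, arXiv:2607.23980.

\bibitem{gm} S. Greenberg, M. Mohri, Tight lower bound on the probability of a binomial exceeding its expectation, Statist. Probab. Lett. 86 (2014) 91--98.

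\bibitem{hannie} Han, Nie, preprint; cited here through \cite{liu}, where it is reference 9.

\bibitem{harris} T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960) 13--20.

\bibitem{ling} Ling, preprint proving Samuels' conjecture; cited here through \cite{liu}, where it is reference 14.

\bibitem{liu} S. Liu, A sharp bound for weighted Bernoulli sums at their means, arXiv:2612.17934.

\bibitem{ms} A. Milojevi\'c, B. Sudakov, Perfect matchings in hypergraphs and Feige's inequality, arXiv:2610.10380.

\bibitem{odonnell} R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

\bibitem{pinelis} I. Pinelis, Best lower bound on the probability of a binomial exceeding its expectation, Statist. Probab. Lett. 179 (2021) 109224.

\bibitem{rt} P. Rigollet, X. Tong, Neyman--Pearson classification, convexity and stochastic constraints, J. Mach. Learn. Res. 12 (2011) 2831--2855.

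\bibitem{wenlv} J. Wen, B. Lv, Counting nonnegative $k$-sums: the Manickam--Mikl\'os--Singhi conjecture and beyond, arXiv:2612.12625.

\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop}]
The case $p\ge1/2$ is covered by Theorem~\ref{th:main}. Let $w:=f(1,0,\dots,0)-f(0,\dots,0)$. By symmetry and submodularity, $w>0$ and $\E X\le f(0,\dots,0)+npw$. So, if $np<1$, then $\P(X>\E X)=1-q^n\ge1-e^{-c}=1/4$.

From now on, let $1/n\le p<1/2$. Put $\alpha:=\P(X>\E X)$, and rescale $f$ so that $\E(X-\E X)_+=1$. By symmetry, $d:=\E(X\mid Y_i=1)-\E X$ does not depend on $i$.

\emph{Step 1: $d\le16/3$.}
Let $N:=\sum_iY_i$. Put $a_j:=\E(X\mid N=j+1)-\E(X\mid N=j)$ for $0\le j<n$, and $a_n:=0$. For $j<n$, $a_j$ is the mean gain from adding a random new element to a random $j$-element set. So, the sequence $(a_j)$ is nonnegative and nonincreasing, and
\[
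d=q\sum_ja_j\P(N-Y_1=j)\le\E a_N.
\]
Let $A:=\{N>np\}$. Using Chebyshev's association inequality in the last step, we get
\begin{align*}
1\ge\Cov(X,\1_A)&=\sum_ja_j\Cov(\1(N>j),\1_A)\\
&\ge\P(A)\sum_{j\le np}a_j\P(N\le j)\\
&\ge\P(A)\E(a_N\1_{A^c})\ge\P(A)\P(A^c)\E a_N.
\end{align*}
The theorem of \cite{pinelis}, applied to $N$ and to $n-N$, gives $1/4\le\P(A)\le3/4$. Hence $d\le16/3$.

\emph{Step 2: monotonicity along the martingale.}
Let $\mathcal F_i$ be generated by $Y_1,\dots,Y_i$, and define
\begin{gather*}
M_i:=\E(X\mid\mathcal F_i)-\E X,\qquad W_i:=\E(X\mid\mathcal F_{i-1},Y_i=1)-\E X,\\
J_i:=W_i-M_{i-1},\qquad m_i:=\E\big((M_n-M_i)_+\mid\mathcal F_i\big),\qquad m^*:=\max_im_i.
\end{gather*}
Then $M_i=W_i$ if $Y_i=1$, and $M_i\le M_{i-1}$ otherwise. As functions of $Y_1,\dots,Y_n$, the r.v.'s $M_i$ and $W_i$ are nondecreasing. The r.v.\ $J_i$ is nonnegative and nonincreasing, with $\E J_i=d$.

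The r.v.\ $m_i$ is nonincreasing too. Indeed, take $x\le x'$ in $\{0,1\}^i$, and let $U$ and $U'$ be $X$ with its first $i$ arguments fixed at $x$ and $x'$, respectively. Then $U'$ and $U-U'$ are nondecreasing in the other arguments. By the Harris inequality,
\begin{align*}
\E(U-\E U)_+&\ge\Cov(U,\1(U'>\E U'))\\
&\ge\Cov(U',\1(U'>\E U'))=\E(U'-\E U')_+.
\end{align*}

Note that $m_i$ also equals $\E((M_i-M_n)_+\mid\mathcal F_i)$. So, whatever the sign of $M_i$, we have $m_i\le\E(|M_n|\mid\mathcal F_i)$. Doob's maximal inequality now gives, for $x>0$,
\[
\pi(x):=\P(\max_iM_i>x)\le\frac1x,\quad\P(\min_iM_i<-x)\le\frac1x,\quad\P(m^*>x)\le\frac2x.
\]
In particular, $\E\min(m^*,20)\le2+2\ln10<20/3$.

Take any $y\ge0$. Apply Markov's inequality at the first time when $M_i>y+20$, and then the Harris inequality, to obtain
\begin{equation}\label{eq:pi}
\P(M_n>y)\ge\E\big[(1-m^*/20)_+\,\1(\max_iM_i>y+20)\big]\ge\tfrac23\,\pi(y+20).\tag{A.1}
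\end{equation}

\emph{Step 3: large jumps.}
For a set $H$ of indices, let $\nu(H):=15p|H|$. Put $B:=\{i\colon J_i>100\}$ and $V:=e^{-\nu(B)}$. Then $V$ is nondecreasing, and $\P(i\in B)\le d/100<1/12$.

Let $\sigma$ be the first $i$ with $M_i\notin[-20,80]$, and $\sigma:=\infty$ if there is none. If $i\le\sigma$, $i\in B$ and $Y_i=1$, then $M_i>80$ and $\sigma=i$. The event $\{i\le\sigma,\ i\in B\}$ is in $\mathcal F_{i-1}$, so that $p\E|B\cap[1,\sigma]|\le\pi(80)\le1/80$. Therefore
\[
1-\E V\le\P(\sigma<\infty)+\E\nu(B\cap[1,\sigma])\le\tfrac1{20}+\tfrac1{80}+\tfrac{15}{80}=\tfrac14.
\]

Fix $y\ge20$, and let $T:=\{i\colon W_i>y+100\}$. If $T\not\subseteq B$, then $\max_iM_i>y$. Let $I$ be a random set containing each index independently with probability $1-e^{-15p}$. Let $B'$ be a copy of $B$, with $I$, $B'$ and $(Y_1,\dots,Y_n)$ independent. Given $I$, the indicators of the events $I\cap B=\emptyset$ and $I\cap T\ne\emptyset$ are nondecreasing. By the Harris inequality,
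\begin{align*}
\pi(y)&\ge\P(I\cap B=\emptyset,\ I\cap T\ne\emptyset)\ge\P(I\cap B'=\emptyset,\ I\cap T\ne\emptyset)\\
&=\E\big[e^{-\nu(B')}\big(1-e^{-\nu(T\setminus B')}\big)\big]\ge\big(\tfrac34-\tfrac1{12}\big)\E\big(1-e^{-\nu(T)}\big).
\end{align*}
The last step uses two facts. By concavity, $1-e^{-\nu(T\setminus B')}\ge(1-e^{-\nu(T)})|T\setminus B'|/|T|$ when $T\ne\emptyset$. Also, $\E[e^{-\nu(B')}\1(i\notin B')]\ge\frac34-\frac1{12}$ for each $i$.

Let $\tau$ be the first $i$ with $M_i>20$; all terms involving $M_\tau$ are taken to vanish if there is none. If $M_\tau>y+100$, then $\tau\in B\cap T$ and $Y_\tau=1$. Since $B\cap T\cap[1,i]$ is $\mathcal F_{i-1}$-measurable,
\begin{align*}
\E[V\1(M_\tau>y+100)]&\le\E\sum_{i\in B\cap T}p\,e^{-\nu(B\cap T\cap[1,i])}\\
&\le\tfrac1{15}\E\big(1-e^{-\nu(T)}\big)\le\tfrac1{10}\,\pi(y).
\end{align*}
Integrate over $y\ge20$ and use \eqref{eq:pi}. This gives $\E[V(M_\tau-120)_+]\le3/20$.

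\emph{Step 4: conclusion.}
We have $(M_n-120)_+\le(M_\tau-120)_++(M_n-M_\tau)_+$. Multiply by $V\1(m^*\le10)$ and take expectations. The three factors on the left are nonnegative and nondecreasing, so the Harris inequality applies to them. For the last term on the right, use $V\1(m^*\le10)\le\1(m_\tau\le10)$ and condition on $\mathcal F_\tau$. In view of \eqref{eq:pi},
\[
\tfrac34\cdot\tfrac45\,\E(M_n-120)_+\le\tfrac3{20}+10\,\pi(20)\le\tfrac3{20}+15\alpha.
\]
On the other hand, $\E(M_n-120)_+\ge1-120\alpha$. Hence $\alpha\ge3/580>1/200$.
\end{proof}

\end{document}
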